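\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\bias}{bias}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Waring's Problem and the Hilbert--Kamke Problem\\
for Multiple Context-Free Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be an infinite set of positive integers whose base-$b$ expansions form
a multiple context-free language. Examples are infinite automatic and
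context-free sets, and the integers made of $r$ identical blocks of digits.
Let $P$ be a nonconstant integer polynomial with positive leading coefficient.
We prove that every large multiple of $\gcd P(S)$ is a sum of boundedly many
values $P(x)$, $x\in S$, if and only if $S$ has an irrational $b$-adic limit
point and the numbers $x/b^n$, $x\in S$, have an irrational real limit point.
This condition does not involve $P$, and it can be decided from a grammar.
Under the same condition we prove a Hilbert--Kamke theorem for simultaneous
sums of $x,x^2,\ldots,x^k$. The proof uses the inverse of the Vandermonde
matrix $[b^{ij}]$ to separate blocks of digits inside a Weyl sum.
\end{abstract}

\section{Introduction}

Let $b\geq 2$ be an integer and let $\Sigma=\{0,1,\ldots,b-1\}$. We write
$(x)_b$ for the base-$b$ expansion of a positive integer $x$, without leading
zeros, and $[w]$ for the value of a word $w$ over $\Sigma$. A set of integers is
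an \emph{asymptotic basis} if every sufficiently large integer is a sum of a
bounded number of its elements. Hilbert proved that the $k$th powers form an
asymptotic basis, and Kamke~\cite{Kamke} extended his theorem to values of
polynomials and to the system
\[
x_1^j+x_2^j+\cdots+x_s^j=N_j \qquad (1\leq j\leq k).
\]
We ask when these theorems remain true if the expansions of the variables must
belong to a given language.

For first powers much is known. Bell, Hare, and Shallit~\cite{BHS} showed that
an automatic set is an asymptotic basis if and only if it has gcd $1$ and is not
\emph{sparse}, that is, its counting function is not bounded by a power of the
logarithm. Several context-free sets have been treated one at a time (e.g.,
\cite{Banks,BLS,CLB,Kuriyama}). Kane, Sanna, and Shallit~\cite{KSS} dealt with
the integers whose expansion consists of $r$ identical blocks. They separated
the blocks by inverting the Vandermonde matrix $[b^{ij}]$, and this led Sanna,
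Shallit, and Zhang~\cite{SSZ} to study the largest entry of the inverse.

For higher powers, the results we know of concern particular sets. Thuswaldner
and Tichy~\cite{TT} imposed a congruence on the sum of the digits.
Green~\cite{Green} proved that, for $b\geq 3$, the $k$th powers of the integers
written with two fixed coprime digits form an asymptotic basis. Earlier work on
such sets needed one unrestricted variable; see~\cite{BB}.

In this paper we answer the question for every set $S$ of positive integers
such that $(S)_b=\{(x)_b : x\in S\}$ is a multiple context-free
language~\cite{SMFK}. We call such a set \emph{multiple context-free}. This class,
whose definition is recalled in Section~\ref{sec:prelim}, contains all the
digitally defined sets just mentioned.

An infinite word is a \emph{limit word} of a language $L$ if each of its finite
prefixes is a prefix of some word of $L$. It is \emph{aperiodic} if it is not
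ultimately periodic. We say that $S$ is \emph{rich} if both $(S)_b$ and its
reversal have an aperiodic limit word. Since the rationals are the numbers with
ultimately periodic expansions, this is a pair of local conditions:
\begin{enumerate}[(i)]
\item the set $\{x/b^n : x\in S,\ n\geq 0\}$ has an irrational limit point in
$\mathbb{R}$;
\item the set $S$ has an irrational limit point in the ring $\Z_b$ of $b$-adic
integers.
\end{enumerate}

We prove three theorems. Write $\gamma(x)=(x,x^2,\ldots,x^k)$, and let
$\Lambda\subseteq\Z^k$ be the group generated by the differences
$\gamma(x)-\gamma(x')$ with $x,x'\in S$.

\begin{theorem}\label{thm:HK}
Let $S$ be a rich multiple context-free set and let $k\geq 1$. There is an
integer $s$ such that, for every sufficiently large real $X$, some
$\mathbf{c}\in\Z^k$ has the following property. For all $\mathbf{u}\in\Lambda$
with $|u_j|\leq X^j$ $(1\leq j\leq k)$, the system
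\[
x_1^j+\cdots+x_s^j=c_j+u_j \qquad (1\leq j\leq k)
\]
has a solution with $x_1,\ldots,x_s\in S\cap[1,X]$.
\end{theorem}

\begin{theorem}\label{thm:Waring}
Let $S$ be an infinite multiple context-free set, let $P\in\Z[x]$ be nonconstant
with positive leading coefficient, and let $g=\gcd P(S)$. Then every
sufficiently large multiple of $g$ is a sum of a bounded number of elements of
$P(S)$ if and only if $S$ is rich. Hence, for each $k\geq 1$, the set
$\{x^k : x\in S\}$ is an asymptotic basis if and only if $S$ is.
\end{theorem}

\begin{theorem}\label{thm:decide}
Given a multiple context-free grammar for $(S)_b$, one can decide whether $S$ is
rich. Given also a polynomial $P$ as in Theorem~\ref{thm:Waring}, one can decide
whether $P(S)$ is an asymptotic basis.
\end{theorem}

In Theorem~\ref{thm:HK} the group $\Lambda$ cannot be enlarged, and the sides of
the box are of the largest possible order. A local--global form of the theorem
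is given in Corollary~\ref{cor:Hasse}. As far as we know, for degree at least
$2$, Theorem~\ref{thm:HK} is new even for Green's sets, and
Theorem~\ref{thm:Waring} is new even for the class of automatic sets. Our
results are qualitative, and do not recover the explicit numbers of summands
found in the papers above.

The difficulty is that in a general language the digits cannot be varied
independently. A pumping argument produces words in which each free choice
changes several distant blocks at once. Following the idea of~\cite{KSS}, we
isolate one block with the inverse of $[b^{ij}]$; the size of its entries is not
needed. An inequality for multilinear forms allows us to do this inside an
exponential sum. We then prove a Weyl estimate without logarithmic loss for the
isolated block, and join a bounded number of scales. The use of such an
estimate, and the passage from it to long progressions, follow
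Green~\cite{Green}. Our proof of the estimate is different from his.

\section{Preliminaries}\label{sec:prelim}

We put $e(t)=e^{2\pi i t}$, and $\|t\|$ is the distance from $t$ to $\Z$. The
letter $C$ denotes a positive constant that may change at each occurrence. It
and all implied constants depend only on fixed data, such as $b$, $S$, and the
degree. The parameter $Q$ is always at least $2$, so constant factors can be
absorbed into $Q^C$.

A \emph{substitution} is a tuple $\Phi$ of words over
$\Sigma\cup\{\mathtt{x}_1,\ldots,\mathtt{x}_m\}$ in which each variable
$\mathtt{x}_i$ occurs exactly once in all. It sends an $m$-tuple $\mathbf{v}$ of
words to the tuple $\Phi(\mathbf{v})$ obtained by putting $v_i$ for
$\mathtt{x}_i$. A \emph{multiple context-free grammar} has finitely many
nonterminals, each generating tuples of a fixed dimension, and finitely many
rules $A\to\Phi(A_1,\ldots,A_r)$ with $r\geq 0$. Such a rule says that if $A_i$
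generates $\mathbf{v}_i$ for each $i$, then $A$ generates
$\Phi(\mathbf{v}_1,\ldots,\mathbf{v}_r)$. The language of the grammar is the set
generated by a start symbol of dimension $1$. (Allowing rules to omit variables
gives the same languages~\cite[Lemma~2.2]{SMFK}.) Context-free grammars are those
in which every dimension is $1$. The rules $A\to(a,\ldots,a)$ for $a\neq 0$,
$A\to(\mathtt{x}_1a,\ldots,\mathtt{x}_ra)(A)$ for $a\in\Sigma$, and
$A_0\to(\mathtt{x}_1\cdots\mathtt{x}_r)(A)$ generate the expansions with $r$
identical blocks. Reversing the words in all rules reverses the language.

Fix a grammar with language $L$, and consider a derivation tree with yield
$z\in L$. Each letter of $z$ is written by exactly one node. A \emph{piece} is
either a subtree (a node with all its descendants), or a subtree with one proper
subtree removed. A piece of the first kind generates a tuple of words. A piece
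of the second kind defines a substitution, and cutting this substitution at its
variables again gives a bounded number of words. In both cases the nonempty
words so obtained are called the \emph{segments} of the piece. They occupy
disjoint intervals of $z$, which consist of the letters written by the piece.
We number them from left to right in $z$, and write $\mathbf{v}_{\cX}$ for the
tuple of segments of a piece $\cX$.

The \emph{type} of a piece records the nonterminal at its top, which of its words
are nonempty, and the order in which these occur in $z$. For a piece of the
second kind it also records the nonterminal of the removed subtree, and the
substitution with its digits erased. There are finitely many types.

Replacing the $i$th segment of $\cX$ in $z$ by $\mathtt{x}_i$, for each $i$, gives
a substitution $\Phi_{\cX}$ with $z=\Phi_{\cX}(\mathbf{v}_{\cX})$. If
$\cY\subseteq\cX$ are pieces, then the $i$th segment of $\cY$ lies inside one
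segment of $\cX$, whose index we call $\pi_{\cX,\cY}(i)$. In the same way we get
a substitution $\Phi_{\cX,\cY}$ with
$\mathbf{v}_{\cX}=\Phi_{\cX,\cY}(\mathbf{v}_{\cY})$.

\begin{lemma}\label{lem:paste}
Let $\cY\subseteq\cX$ be pieces of the same type, and let $\mathcal{R}$ be the
set of tuples of segments of all pieces of that type, in all derivation trees.
Then $\Phi_{\cX}(\mathcal{R})\subseteq L$ and
$\Phi_{\cX,\cY}(\mathcal{R})\subseteq\mathcal{R}$.
\end{lemma}

\begin{proof}
If we replace a piece by another of the same type, we obtain a derivation tree.
Its yield arises by putting the new segments in place of the old ones. Doing
this to $\cX$ gives the first inclusion. Doing it to $\cY$ only exchanges
nonempty factors of the segments of $\cX$ for other nonempty words. So the type
of $\cX$ is preserved, which gives the second inclusion.
\end{proof}

Call $(\cX,\cY)$ a \emph{loop} if $\cY\subseteq\cX$ are pieces of the same type,
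with at least one segment, and the map $\pi=\pi_{\cX,\cY}$ satisfies
$\pi\circ\pi=\pi$. Since $\pi$ is nondecreasing, $c=\pi(1)$ is its least fixed
point, and $\pi(1)=\cdots=\pi(c)=c$. The \emph{head} of the loop is the part of
the $c$th component of $\Phi_{\cX,\cY}$ to the left of $\mathtt{x}_c$, with
$\mathtt{x}_1,\ldots,\mathtt{x}_{c-1}$ replaced by the first $c-1$ segments of
$\cX$.

A \emph{family} in $L$ is a map $F\colon\{0,1\}^*\to L$ of the form
\[
F(w)=u_0\,h_1(w)\,u_1\,h_2(w)\cdots h_m(w)\,u_m ,
\]
where the $u_i$ are fixed words and each $h_i$ is a morphism or an antimorphism
with $|h_i(0)|=|h_i(1)|=\ell_i\geq 1$. The $i$th block is \emph{active} if
$h_i(0)\neq h_i(1)$.

The next lemma is all that we need from language theory. Pumping along
idempotent loops is a standard device for two-way transducers (e.g.,
\cite{BGMP}). Here we must also control the first block.

\begin{lemma}\label{lem:pump}
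For a multiple context-free language $L$, the following are equivalent.
\begin{enumerate}[(a)]
\item $L$ has an aperiodic limit word.
\item Some derivation tree has loops $(\cX,\cY)$ and $(\cX,\cY')$, with
$\pi_{\cX,\cY}=\pi_{\cX,\cY'}$, whose heads do not commute.
\item There is a family in $L$ whose first block is active.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $\Rightarrow$ (b). Let $\xi$ be an aperiodic limit word. For each $n$ choose a
derivation tree whose yield $z_n$ begins with the first $n$ letters of $\xi$. For
$j\leq n$, delete the nodes that write the first $j$ letters, and the least
common ancestors of pairs of these nodes. The deleted set is closed under least
common ancestors, so the remaining components are pieces. Their segments, and
the single letters written by deleted nodes, cut $z_n$ into intervals whose
number is bounded in terms of $j$.

By a diagonal argument, we may restrict $n$ to a subsequence along which, for
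every $j$, the lengths of these intervals have finite or infinite limits. The
first interval whose length tends to infinity has an eventually constant left
endpoint. It is a segment of a component $\cX_j$, and we call it the long segment
of $\cX_j$. If $j<j'$ and $n$ is large, the two long segments overlap, and so
$\cX_{j'}\subseteq\cX_j$. By a second diagonal argument, we may assume that for
all $j<j'$ the following are eventually constant: the type of $\cX_j$, the index
of its long segment, the endpoints of its earlier segments, and the map
$\pi_{\cX_j,\cX_{j'}}$. By Ramsey's theorem there is an infinite set $I$ of
indices $j$ on which the eventual type, index, and map do not vary. Call the
index $c^*$ and the map $\pi$. Considering three elements of $I$ gives
$\pi\circ\pi=\pi$. Also $\pi(c^*)=c^*$, so that $c:=\pi(1)\leq c^*$.

Put $\cX=\cX_{\min I}$. Let $u$ be the prefix of $z_n$ before the $c$th segment of
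$\cX$, and for $j\in I$ with $j>\min I$ let $y_j$ be the head of $(\cX,\cX_j)$.
The word $uy_j$ is obtained from the prefix of $z_n$ before the $c$th segment of
$\cX_j$, by replacing the first $c-1$ segments of $\cX_j$ with those of $\cX$.
Since $c\leq c^*$, all these words eventually occupy fixed positions in $\xi$.
Thus $u$ and $y_j$ do not depend on $n$, once $n$ is large in terms of $j$. As
$\cX_j$ writes none of the first $j$ letters, $uy_j$ begins with the first $j$
letters of $\xi$. If the $y_j$ commuted pairwise, they would be powers of one word
$y$, and we would have $\xi=uy^\omega$. So two of them do not commute, and (b)
holds for any large $n$ in the subsequence.

(b) $\Rightarrow$ (c). Let $\Psi=\Phi_{\cX,\cY}$ and $\Psi'=\Phi_{\cX,\cY'}$, and let
$\pi$ be the common map. Let $\mathcal{R}_0$ consist of the tuples in
$\mathcal{R}$ that agree with $\mathbf{v}_{\cX}$ in every coordinate not fixed by
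$\pi$. If $i$ is not fixed, it is not in the image of $\pi$, so the $i$th component
of $\Psi$ is just the $i$th segment of $\cX$. If $i$ is fixed, the $i$th component
contains $\mathtt{x}_i$, and its other variables have indices that are not fixed.
By Lemma~\ref{lem:paste}, $\Psi$ therefore maps $\mathcal{R}_0$ to itself, and it
acts on each fixed coordinate by attaching a constant word on either side. On
coordinate $c$, the word attached on the left is the head $y$. The same holds for
$\Psi'$, with head $y'$.

Put $\Theta_0=\Psi\circ\Psi'$ and $\Theta_1=\Psi'\circ\Psi$, and define
\[
F(w_0\cdots w_{n-1})=
\Phi_{\cX}\circ\Theta_{w_0}\circ\cdots\circ\Theta_{w_{n-1}}(\mathbf{v}_{\cX})\in L .
\]
Each fixed coordinate contributes a morphism on its left and an antimorphism on
its right, and each of these sends $0$ and $1$ to words of equal length. After
discarding empty blocks we have a family with $h_1(0)=yy'\neq y'y=h_1(1)$.

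(c) $\Rightarrow$ (a). All the words in $u_0\{h_1(0),h_1(1)\}^\omega$ are limit
words, and there are uncountably many of them.
\end{proof}

We now compute the values of a family. Put $\alpha_i=\ell_{i+1}+\cdots+\ell_m$ and
$\beta_i=\alpha_i+\ell_i$. For $w=w_0\cdots w_{n-1}$, the number of digits of
$F(w)$ to the right of $h_i(w_j)$ is, up to an additive constant,
$\alpha_in+\ell_ij$ for an antimorphism and $\beta_in-\ell_ij$ for a morphism.
Hence
\begin{equation}\label{eq:cube}
[F(w)]=[F(0^n)]+\sum_{0\leq j<n}w_jf(n,j),
\qquad
f(n,j)=\sum_{1\leq i\leq m}\kappa_i\,b^{a_in+a_i'j},
\end{equation}
where $(a_i,a_i')$ is $(\alpha_i,\ell_i)$ or $(\beta_i,-\ell_i)$, respectively.
The rational constant $\kappa_i$ is nonzero exactly when the $i$th block is
active.

\begin{lemma}\label{lem:vdm}
Let $d\geq 1$, and suppose that block $i$ of the family $F$ is active, where $i=1$
or $i=m$. Put $\alpha=\alpha_i$ and $\beta=\beta_i$. There are positive integers
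$K,D$, and integers $\lambda_\tau$ indexed by
$\tau=(\tau_0,\ldots,\tau_d)\in\{0,\ldots,K-1\}^{d+1}$, with the following
property. Let $n\geq dK$, $J=\lfloor n/(dK)\rfloor$, and
$B=b^{(\beta-\alpha)dK}$. Then there are injections
$\iota_\tau\colon\{1,\ldots,d\}\times\{0,\ldots,J-1\}\to\{0,\ldots,n-1\}$ such that
\begin{equation}\label{eq:vdm}
D\,b^{d\alpha n}B^{y_1+\cdots+y_d}
=\sum_\tau\lambda_\tau\prod_{1\leq t\leq d}f\bigl(n+\tau_0,\iota_\tau(t,y_t)\bigr)
\end{equation}
for $0\leq y_1,\ldots,y_d<J$. Moreover $b^{(\beta-\alpha)n}\leq B^{J+1}$.
\end{lemma}

\begin{proof}
The product $f(x_0,x_1)\cdots f(x_0,x_d)$ is a linear combination of the
exponentials $b^{\mathbf{a}\cdot\mathbf{x}}$ with
$\mathbf{a}=(a_{i_1}+\cdots+a_{i_d},a'_{i_1},\ldots,a'_{i_d})$. Among the blocks
$l$ with $a_l'=a_i'$, the number $a_l$ decreases strictly with $l$. As $i$ is $1$ or
$m$, the exponent $(da_i,a_i',\ldots,a_i')$ arises only from $i_1=\cdots=i_d=i$.
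Its coefficient is thus $\kappa_i^d\neq 0$.

Let the integer $R$ bound the absolute values of the coordinates of all the
exponents $\mathbf{a}$. Put $K=2R+1$, and let $[c_{p,q}]$ be the inverse of the
Vandermonde matrix $[b^{pq}]_{0\leq p,q<K}$. For integers $|a|,|a'|\leq R$ we have
\[
\sum_{0\leq q<K}c_{a+R,q}\,b^{Rq}\,b^{a'(x+q)}=
\begin{cases} b^{ax}, & \text{if $a'=a$;}\\ 0, & \text{otherwise.}\end{cases}
\]
Applying this in each of the $d+1$ variables, we find rationals $\lambda'_\tau$ with
\[
\kappa_i^d\prod_{1\leq t\leq d}b^{a_ix_0+a_i'x_t}
=\sum_\tau\lambda'_\tau\prod_{1\leq t\leq d}f(x_0+\tau_0,x_t+\tau_t).
\]
Define $x(t,y)=dKy+(t-1)K$ if $a_i'>0$, and $x(t,y)=n-dKy-tK$ if $a_i'<0$. The
intervals $[x(t,y),x(t,y)+K)$ are disjoint and lie in $[0,n)$, so
$\iota_\tau(t,y)=x(t,y)+\tau_t$ is an injection. For $x_0=n$ and $x_t=x(t,y_t)$,
the left side is a nonzero rational constant times
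$b^{d\alpha n}B^{y_1+\cdots+y_d}$. Clearing denominators gives \eqref{eq:vdm}. The
last claim holds because $n<dK(J+1)$.
\end{proof}

To use \eqref{eq:vdm} in an exponential sum, we must be able to add multilinear
forms. Let $T$ be a real $d$-linear form on $(\Z^J)^d$. Given finitely supported
distributions $\sigma=(\sigma_1,\ldots,\sigma_d)$ on $\Z^J$, we write
$\E_\sigma e(T)$ for the mean of $e(T(\mathbf{z}_1,\ldots,\mathbf{z}_d))$ over
independent $\mathbf{z}_t$ with laws $\sigma_t$. We put
$\widehat{\sigma}_t(\mathbf{a})=\E\,e(\mathbf{a}\cdot\mathbf{z}_t)$.

A \emph{lazy step} takes the values $-1,0,1$ with probabilities
$\frac18,\frac34,\frac18$. Let $\bias(T)$ be the mean of $e(T)$ when all $dJ$
coordinates are independent lazy steps. In that case $\widehat\sigma_t$ equals
\[
\phi(\mathbf{a})=\prod_{0\leq y<J}\bigl(1-\tfrac12\sin^2\pi a_y\bigr)>0,
\]
so that $0<\bias(T)=\bias(-T)\leq 1$. Part (b) below is an analogue over the
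integers of the subadditivity of analytic rank over finite fields~\cite{Lovett}.

\begin{lemma}\label{lem:bias}
Let $T$ and $T'$ be real $d$-linear forms on $(\Z^J)^d$.
\begin{enumerate}[(a)]
\item If $r\geq 1$, and $\widehat\sigma_t\geq 0$ and
$\widehat{\sigma}'_t\geq(\widehat\sigma_t)^r$ for every $t$, then
$\E_{\sigma'}e(T)\geq(\E_\sigma e(T))^{r^d}$.
\item We have $\bias(T+T')\geq(\bias(T)\bias(T'))^{4^d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Change the distributions one at a time. With the other variables fixed, $T$ is
a linear form $\mathbf{a}\cdot\mathbf{z}_t$. So the mean changes from
$\E\,\widehat\sigma_t(\mathbf{a})$ to $\E\,\widehat{\sigma}'_t(\mathbf{a})$, which
is at least $(\E\,\widehat\sigma_t(\mathbf{a}))^r$ by Jensen's inequality.

(b) We have $\sin^2(x+x')\leq 2\sin^2x+2\sin^2x'$, and
$\exp(-2u)\leq 1-u\leq\exp(-u)$ for $0\leq u\leq\frac12$. Hence
$\phi(\mathbf{a}+\mathbf{a}')\geq(\phi(\mathbf{a})\phi(\mathbf{a}'))^4$. Take
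independent vectors $\mathbf{z}_t,\mathbf{z}_t'$ of lazy steps, and put
\[
M_t=\E\,e\bigl(T(\mathbf{z}_1,\ldots,\mathbf{z}_d)
+T'(\mathbf{z}_1,\ldots,\mathbf{z}_t,\mathbf{z}'_{t+1},\ldots,\mathbf{z}'_d)\bigr).
\]
Averaging first over $\mathbf{z}_t$ and $\mathbf{z}_t'$ gives
$M_{t-1}=\E\,\phi(\mathbf{a})\phi(\mathbf{a}')$ and
$M_t=\E\,\phi(\mathbf{a}+\mathbf{a}')$, with the same random vectors
$\mathbf{a},\mathbf{a}'$. So $M_t\geq M_{t-1}^4$. Finally,
$M_0=\bias(T)\bias(T')$ and $M_d=\bias(T+T')$.
\end{proof}

The left side of \eqref{eq:vdm} corresponds to the form
\[
H(\mathbf{z}_1,\ldots,\mathbf{z}_d)=\prod_{1\leq t\leq d}\ \sum_{0\leq y<J}z_{t,y}B^y .
\]

\begin{lemma}\label{lem:window}
Let $d\geq 2$ and $B\geq 2$ be fixed integers. If $\omega$ is real and
$\bias(\omega H)\geq 1/Q$, then $\|q\omega\|\leq Q^CB^{-dJ}$ for some integer
$1\leq q\leq Q^C$. Here $C$ depends only on $d$ and $B$.
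\end{lemma}

\begin{proof}
We examine $\omega$ through a short window of digits, and then slide the window.
Put $\varepsilon=1/(8d+16)$. Let $Z$ be a sum of $r$ independent lazy steps, where
$r$ is so large that $Z$ lies in each class modulo $B$ with probability at most
$B^{-1+\varepsilon}$. Let $U=B^h$ be the least power of $B$ with $U\geq Q^{C_1}$,
where $C_1$ is a large constant. If $h>J$, the lemma holds with $q=1$. So assume
$h\leq J$.

Let $Y=\sum_{0\leq y<h}Z_yB^y$, where the $Z_y$ are independent copies of $Z$. Then
$|Y|\leq rU$. The value of $Y$, together with $Z_0,\ldots,Z_{y-1}$, determines $Z_y$
modulo $B$. Hence $Y$ takes each value with probability at most
$U^{-1+\varepsilon}$. Let $Y_1,\ldots,Y_d$ be independent copies of $Y$.

Given $0\leq j\leq d(J-h)$, write $j=j_1+\cdots+j_d$ with $0\leq j_t\leq J-h$. Let
$\sigma'_t$ have independent copies of $Z$ in the coordinates
$j_t,\ldots,j_t+h-1$, and $0$ elsewhere. Then $\widehat{\sigma}'_t\geq\phi^r$, and
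Lemma~\ref{lem:bias}(a) gives
\begin{equation}\label{eq:lower}
\E\,e(\omega_jY_1\cdots Y_d)\geq Q^{-r^d},\qquad\text{where } \omega_j=B^j\omega .
\end{equation}
By Dirichlet's theorem there are coprime integers $p_j,q_j$ with
$1\leq q_j\leq U^{d-1/4}$ and $|q_j\omega_j-p_j|\leq U^{-d+1/4}$. We claim that
$q_j\leq U^{1/4}$.

Suppose not. We use the classical estimate \cite[Lemma~2.2]{Vaughan}
\[
\sum_{1\leq l\leq A}\min\bigl(A',\|\theta l\|^{-1}\bigr)
\ll AA'\Bigl(\frac1q+\frac1{A'}+\frac{q}{AA'}\Bigr)\log(2Aq),
\]
valid for $A,A'\geq 1$ when $|\theta-p/q|\leq q^{-2}$ and $\gcd(p,q)=1$. Put
$W=Y_2\cdots Y_d$. Then $\Pr(W=0)\ll U^{-1+\varepsilon}$, and the divisor bound
gives $\Pr(W=v)\ll U^{1-d+d\varepsilon}$ for $v\neq 0$. By the Cauchy--Schwarz
inequality,
\begin{align*}
|\E\,e(\omega_jY_1W)|^2
&\ll U^{-1+\varepsilon}
 +U^{1-d+d\varepsilon}\sum_{|v|\leq(rU)^{d-1}}|\E\,e(\omega_jvY)|^2\\
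&\ll U^{-1+\varepsilon}
 +U^{-d+(d+1)\varepsilon}\sum_{|l|\leq 2rU}\min\bigl(U^{d-1},\|\omega_jl\|^{-1}\bigr)\\
&\ll U^{(d+1)\varepsilon-1/4}\log U\ll U^{-1/8}.
\end{align*}
In the second line we expanded the square and summed over $v$; here $l$ is the
difference of two copies of $Y$. For large $C_1$ this contradicts
\eqref{eq:lower}, and the claim follows.

For $0\leq j<d(J-h)$ and large $C_1$, we now have
\[
\Bigl|\frac{Bp_j}{q_j}-\frac{p_{j+1}}{q_{j+1}}\Bigr|
\leq(B+1)U^{-d+1/4}<U^{-1/2}\leq\frac1{q_jq_{j+1}},
\]
so the two fractions are equal. Thus $p_j/q_j=B^jp_0/q_0$ throughout. Taking
$j=d(J-h)$ gives $|\omega-p_0/q_0|\leq U^{1/4}B^{-dJ}$, and the lemma holds with
$q=q_0$.
\end{proof}

Together, the last three lemmas give a Weyl estimate for one block. The
decoupling at the start of its proof is as in \cite[\S 5]{Green}.

\begin{lemma}\label{lem:weyl}
Keep the notation and hypotheses of Lemma~\ref{lem:vdm}, with $d\geq 2$. Let
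$\theta$ be real. Suppose that for each $0\leq l<K$ there is a real polynomial
$P_l(x)=\theta x^d+\text{(lower terms)}$ with
\[
\bigl|\E_{w\in\{0,1\}^{n+l}}\;e\bigl(P_l([F(w)])\bigr)\bigr|\geq 1/Q .
\]
Then $\|q\,b^{d\alpha n}\theta\|\leq Q^Cb^{-d(\beta-\alpha)n}$ for some integer
$1\leq q\leq Q^C$.
\end{lemma}

\begin{proof}
Fix $\tau$, and put
\[
\eta_t(\mathbf{z})=\sum_{0\leq y<J}z_y\,f\bigl(n+\tau_0,\iota_\tau(t,y)\bigr),
\qquad
T_\tau=d!\,\theta\,\eta_1(\mathbf{z}_1)\cdots\eta_d(\mathbf{z}_d).
\]
In the mean with $l=\tau_0$, we can fix the letters of $w$ outside the image of
$\iota_\tau$ so that the mean over the other letters still has modulus at least
$1/Q$. By \eqref{eq:cube} the phase is then
$P_l(c+\eta_1(\mathbf{z}_1)+\cdots+\eta_d(\mathbf{z}_d))$, with $c$ constant and
the $\mathbf{z}_t$ independent and uniform in $\{0,1\}^J$. This is $T_\tau$ plus
terms each of which omits some $\mathbf{z}_t$. Applying the Cauchy--Schwarz
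inequality once for each $t$ removes those terms, and gives
\[
\E\,e\bigl(T_\tau(\mathbf{z}_1-\mathbf{z}_1',\ldots,\mathbf{z}_d-\mathbf{z}_d')\bigr)
\geq Q^{-2^d},
\]
where the $\mathbf{z}_t'$ are independent copies. The law of
$\mathbf{z}_t-\mathbf{z}_t'$ has transform $\prod_y(1-\sin^2\pi a_y)$, which lies
between $0$ and $\phi$. So $\bias(T_\tau)\geq Q^{-2^d}$, by
Lemma~\ref{lem:bias}(a) with $r=1$.

By \eqref{eq:vdm} we have $\sum_\tau\lambda_\tau T_\tau=\omega H$, where
$\omega=d!\,D\,b^{d\alpha n}\theta$. A bounded number of applications of
Lemma~\ref{lem:bias}(b) gives $\bias(\omega H)\geq Q^{-C}$. Now apply
Lemma~\ref{lem:window}, and recall that $B^{J+1}\geq b^{(\beta-\alpha)n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:HK}}

\begin{proof}
Apply Lemma~\ref{lem:pump} to $(S)_b$ and to its reversal. We obtain a family $F$
in $(S)_b$ whose last block is active, and a family $G$ in $(S)_b$ whose first
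block is active. Let $K$ be the largest of the constants in Lemma~\ref{lem:vdm}
for these two blocks and $1\leq d\leq k$. After scaling the $\lambda_\tau$, we may
use the same $D$ in all cases. Let $X$ be large, and put
$N=\lfloor\log_bX\rfloor$.

\medskip\noindent\emph{Step 1: covering the digit positions.}
A \emph{stage} is a pair $(F,n)$ or $(G,n)$ such that the family sends words of
length $n+K$ to words of length at most $N$. Its \emph{range} is the interval
$[\alpha n,\beta n]$ belonging to the chosen active block. We claim that there are
constants $p$ and $\delta>0$, and stages with ranges
$[A_0,A_0'],\ldots,[A_p,A_p']$, such that
\begin{equation}\label{eq:chain}
A_0=0,\qquad A_{i+1}\leq A_i'-\delta N\quad(0\leq i<p),\qquad A_p'\geq N-C .
\end{equation}
For stage $0$ take $(F,n)$ with $n$ maximal. Then $A_0=0$ and $A_0'\geq\delta_0N$,
for a constant $\delta_0>0$. Now let $\alpha<\beta$ belong to the first block of
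$G$. Since $|G(w)|=\beta|w|+O(1)$, the largest stage $(G,n^*)$ has
$N-C\leq\beta n^*\leq N$. Fix $\rho$ with $\alpha/\beta<\rho<1$, and $p$ with
$\rho^{p-1}<\delta_0/2$. For $1\leq i\leq p$ let stage $i$ be
$(G,\lceil\rho^{p-i}n^*\rceil)$. Then $A_1\leq\delta_0N/2+\alpha$, and
$A_i'-A_{i+1}\geq(\beta\rho-\alpha)\rho^{p-i-1}n^*-\alpha$ for $1\leq i<p$. This
proves \eqref{eq:chain}.

With a stage $(F,n)$ we associate the $K$ random integers $[F(w)]$, where $w$ is
uniform in $\{0,1\}^{n+l}$ and $0\leq l<K$; likewise for $G$. Let $\mathcal{V}$ be
the list of the $K(p+1)$ random integers that come from our stages. They take
their values in $S\cap[1,X]$.

\medskip\noindent\emph{Step 2: the linear equation.}
Consider one stage, say $(F,n)$; the argument for $G$ is the same. Use
Lemma~\ref{lem:vdm} with $d=1$. For $I\subseteq\{0,\ldots,J-1\}$, let
$w\in\{0,1\}^{n+\tau_0}$ have its $1$'s in the places $\iota_\tau(1,y)$, $y\in I$,
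and let $\overline{w}$ be its complement. By \eqref{eq:cube},
\[
\sum_{y\in I}f\bigl(n+\tau_0,\iota_\tau(1,y)\bigr)
=[F(w)]-[F(0^{n+\tau_0})]=[F(1^{n+\tau_0})]-[F(\overline{w})].
\]
We sum \eqref{eq:vdm} over $y\in I$, using the first expression when
$\lambda_\tau>0$ and the second when $\lambda_\tau<0$. This shows that, for some
$c$ independent of $I$, the number $c+Db^{\alpha n}\sum_{y\in I}B^y$ is a sum of
$\sum_\tau|\lambda_\tau|$ elements of $S\cap[1,X]$. Adding $B-1$ such numbers, we
obtain a translate of $\{Db^{\alpha n}u : 0\leq u<B^J\}$. Adding $2B$ of those
extends this to all $0\leq u<b^{(\beta-\alpha)n}$.

By \eqref{eq:chain} the ranges cover all digit positions below $A_p'$. Adding over
the stages, we find that the sums of a constant number of elements of
$S\cap[1,X]$ include a progression with $b^{A_p'}\gg X$ terms. For each term
choose one representation $\sum x_i$. Let $\mathbf{v}_0$ be the vector
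$\sum\gamma(x_i)$ for a uniformly random term. Distinct values of $\mathbf{v}_0$
have distinct first coordinates, so for all $\theta_2,\ldots,\theta_k$ we have
\begin{equation}\label{eq:linear}
\int_0^1|\E\,e(\boldsymbol\theta\cdot\mathbf{v}_0)|^2\,d\theta_1\ll X^{-1}.
\end{equation}

\medskip\noindent\emph{Step 3: the higher coefficients.}
Define
\[
\Pi(\theta_2,\ldots,\theta_k)=
\max_{\theta_1}\prod_{x\in\mathcal{V}}|\E\,e(\boldsymbol\theta\cdot\gamma(x))| .
\]
We claim that if $\Pi\geq 1/Q$, then for each $2\leq d\leq k$ there is an integer
$q_d$ with
\begin{equation}\label{eq:major}
1\leq q_d\leq Q^C,\qquad \|q_d\theta_d\|\leq Q^CX^{-d}.
\end{equation}
Fix a maximizing $\theta_1$, so that every factor is at least $1/Q$. We use downward
induction on $d$.

Suppose that \eqref{eq:major} holds in all degrees above $d$. On the integers in
$[1,X]$, the function $e(\sum_{j>d}\theta_jx^j)$ is then the product of two
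functions of modulus $1$. One has period at most $Q^C$, and the other is
$\psi(x/X)$, where $\psi$ has Lipschitz constant at most $Q^C$ on $[0,1]$. Expand
the first in a finite Fourier series, and expand the even $2$-periodic extension of
$\psi$ in a Fourier series. By Parseval's identity for $\psi'$ and the
Cauchy--Schwarz inequality, the coefficients of the latter have absolute sum at
most $Q^C$. Hence
\[
e\Bigl(\sum_{j>d}\theta_jx^j\Bigr)=\sum_\nu\mu_\nu\,e(\omega_\nu x),
\qquad \sum_\nu|\mu_\nu|\leq Q^C .
\]
So for each $x\in\mathcal{V}$ there is a real $\omega$ with
$|\E\,e(\omega x+\sum_{j\leq d}\theta_jx^j)|\geq Q^{-C}$. Since $d\geq 2$,
Lemma~\ref{lem:weyl} applies to every stage. It gives integers
$1\leq r_i\leq Q^C$ with
\begin{equation}\label{eq:stage}
\|r_ib^{dA_i}\theta_d\|\leq Q^Cb^{-d(A_i'-A_i)}\qquad(0\leq i\leq p).
\end{equation}

Let $\eta=\|r_0\theta_d\|$. We show that $\eta\leq Q^Cb^{-dA_i'}$ for
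$i=0,\ldots,p$ in turn. For $i=0$ this is \eqref{eq:stage}. If it holds for some
$i<p$, then $r_{i+1}b^{dA_{i+1}}\eta\leq Q^Cb^{-d\delta N}$ by \eqref{eq:chain}. If
the right side exceeds $\frac12$, then $X\leq Q^C$, and \eqref{eq:major} is trivial.
Otherwise
\[
r_{i+1}b^{dA_{i+1}}\eta=\|r_0r_{i+1}b^{dA_{i+1}}\theta_d\|
\leq Q^Cb^{-d(A'_{i+1}-A_{i+1})}\quad\text{(by \eqref{eq:stage})},
\]
which is the bound for $i+1$. As $p$ is constant and $b^{A_p'}\gg X$, we obtain
\eqref{eq:major} with $q_d=r_0$.

\medskip\noindent\emph{Step 4: positive density.}
By \eqref{eq:major}, the part of $[0,1]^{k-1}$ where $\Pi\geq 1/Q$ has measure at
most $Q^CX^{-(2+\cdots+k)}$. Summing over $Q=2,4,8,\ldots$, we find that
$\int\Pi^{2t}\ll X^{-(2+\cdots+k)}$ for a large constant $t$. Let $\mathbf{v}$ be
the sum of $\mathbf{v}_0$ and of $t$ copies of $\gamma(x)$ for each
$x\in\mathcal{V}$, all independent. Parseval's identity and \eqref{eq:linear} give
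\[
\sum_{\mathbf{n}\in\Z^k}\Pr(\mathbf{v}=\mathbf{n})^2\ll X^{-(1+2+\cdots+k)}.
\]
(For $k=1$ only \eqref{eq:linear} is needed.) By the Cauchy--Schwarz inequality,
the set $\mathcal{A}$ of values of $\mathbf{v}$ has $\gg X^{1+2+\cdots+k}$ elements.
Each of them is a sum of a constant number $s_0$ of vectors $\gamma(x)$ with
$x\in S\cap[1,X]$. In particular, $\mathcal{A}\subseteq\prod_j[1,s_0X^j]$.

\medskip\noindent\emph{Step 5: filling a box.}
For each $j$, some line parallel to the $j$th axis contains $\gg X^j$ points of
$\mathcal{A}$. We apply to it a theorem of Nathanson and S\'ark\"ozy~\cite{NS}, in
the form of \cite[Theorem~3.1]{Green}: if $A\subseteq\{1,\ldots,Y\}$ and
$|A|\geq 1+Y/r$, then the sums of $4r$ elements of $A$ include an arithmetic
progression with positive difference less than $r$ and with at least
$\lfloor Y/(2r^2)\rfloor$ terms. Here the integer $r$ can be taken constant. Put
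$M=r!$, and add a large constant number of copies of each of the $k$
progressions. We obtain $\mathbf{c}'\in\Z^k$ and a constant $s_1$ such that every
vector
\[
\mathbf{c}'+M\mathbf{u}'\qquad(\mathbf{u}'\in\Z^k,\ |u_j'|\leq 2X^j)
\]
is a sum of exactly $s_1$ vectors $\gamma(x)$ with $x\in S\cap[1,X]$. In particular,
$M\Z^k\subseteq\Lambda$.

Fix $x_0\in S$. The finite group $\Lambda/M\Z^k$ is generated by the vectors
$\gamma(x)-\gamma(x_0)$, $x\in S$, so each class contains a sum of such vectors.
Fix one such sum for each class. Padding with $x=x_0$, we may assume that all have
the same number $s_2$ of terms. When $X$ is large, every $\mathbf{u}\in\Lambda$ with
$|u_j|\leq X^j$ is one of these sums plus a vector $M\mathbf{u}'$ as above. The
theorem follows with $s=s_1+s_2$ and $\mathbf{c}=\mathbf{c}'+s_2\gamma(x_0)$.
\end{proof}

The box can be moved to any place where the real equations are solvable with some
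room to spare. Given real numbers $X_i\to\infty$, let $\Gamma\subseteq\mathbb{R}^k$
be the additive semigroup generated by the vectors $\gamma(t)$, where
$t=\lim x_i/X_i$ for some sequence $x_i\in S$.

\begin{corollary}\label{cor:Hasse}
Let $S$ be a rich multiple context-free set. Suppose that the vectors $\mathbf{N}_i$
lie in the group generated by $\gamma(S)$, and that
$(N_{i,j}/X_i^j)_{1\leq j\leq k}$ tends to an interior point $\mathbf{y}$ of
$\Gamma$. Then, for all large $i$, the vector $\mathbf{N}_i$ is a sum of a bounded
number of elements of $\gamma(S)$.
\end{corollary}

\begin{proof}
Let $s$ be as in Theorem~\ref{thm:HK}. Choose $0<\varepsilon<1$ so that $\Gamma$
contains the box $\mathbf{y}+\prod_j[-s\varepsilon^j,s\varepsilon^j]$, and choose a
finite subset that is $\varepsilon^k/2$-dense in this box for the maximum norm.
Theorem~\ref{thm:HK} with $X=\varepsilon X_i$ gives centers $\mathbf{c}_i$ with
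$|c_{i,j}|\leq s(\varepsilon X_i)^j$. Each point of the finite subset is a limit of
rescaled sums of boundedly many elements of $\gamma(S)$. So for large $i$ there is
such a sum $\mathbf{w}_i$ with
$|N_{i,j}-c_{i,j}-w_{i,j}|\leq\frac34(\varepsilon X_i)^j$ for all $j$. Adding fewer
than $M$ copies of $\gamma(x_0)$ to $\mathbf{w}_i$, we arrange that
$\mathbf{N}_i-\mathbf{c}_i-\mathbf{w}_i\in\Lambda$. Now Theorem~\ref{thm:HK}
represents $\mathbf{N}_i-\mathbf{w}_i$.
\end{proof}

Conversely, suppose that the $\mathbf{N}_i$ are sums of boundedly many elements of
$\gamma(S)$, and that their rescalings tend to $\mathbf{y}$. Then they lie in the
group generated by $\gamma(S)$, and $\mathbf{y}\in\Gamma$ after passing to a
subsequence. So the two local hypotheses are necessary, apart from the word
``interior''.

\section{Proof of Theorem~\ref{thm:Waring}}

\begin{proof}
Let $P$ have degree $k$ and leading coefficient $a$. Note that $P$ is bounded below
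on the positive integers.

Suppose first that $S$ is rich. Take $M$ with $M\Z^k\subseteq\Lambda$, as in Step~5,
and put $M'=aM$. For a large integer $Y$, apply Theorem~\ref{thm:HK} with
$X^k=2MY$ and $\mathbf{u}=(0,\ldots,0,Mu)$. We obtain an integer $c$, with
$-C\leq c\leq CY$, such that $c+M'u$ is a sum of $s$ elements of $P(S)$ for
$0\leq u\leq 2Y$. Adding $M'-1$ copies of $c$, we see that $M'v$ is a sum of $M's$
elements of $P(S)$ for every integer $v$ in $I=[c+Y,c+2Y]$.

The left endpoint of $I$ lies in $[0,C_0Y]$, for a constant integer $C_0\geq 1$. So
the $t$-fold and $(t+1)$-fold sumsets of $I$ overlap when $t\geq C_0$. The sumsets
with $C_0\leq t\leq 2C_0^2$ therefore cover the integers in
$[C_0^2Y,2C_0^2Y]$. Letting $Y$ vary, we find that every large multiple of $M'$ is a
sum of boundedly many elements of $P(S)$. Finally, every multiple of $g$ is
congruent modulo $M'$ to one of finitely many fixed sums of elements of $P(S)$.
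This proves that richness is sufficient.

Suppose now that every large multiple of $g$ is a sum of at most $s$ elements of
$P(S)$. Let $\overline{S}$ be the closure of $S$ in $\Z_b$. The sums of at most $s$
elements of $P(\overline{S})$ form a compact set, which must contain the
uncountable set $g\Z_b$. So $\overline{S}$ is uncountable, and one of its elements
has an aperiodic sequence of digits. This sequence is a limit word of the reversal
of $(S)_b$.

Next, fix an irrational $y>0$, and write
$g\lfloor yb^{kn}/g\rfloor=\sum_iP(x_{n,i})$ with at most $s$ terms and
$x_{n,i}\in S$. Then $x_{n,i}=O(b^n)$. Along a subsequence the number of terms is
constant and $x_{n,i}/b^n\to t_i$ for each $i$. Thus $y=a\sum_it_i^k$, and some
$t_i$ is irrational. Its significant digits form an aperiodic limit word of
$(S)_b$. Hence $S$ is rich.

The last assertion follows because $\gcd\{x^k : x\in S\}=(\gcd S)^k$.
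\end{proof}

\begin{corollary}
Let $k\geq 1$.
\begin{enumerate}[(a)]
\item The $k$th powers of the elements of a $b$-automatic set $S$ form an asymptotic
basis if and only if $S$ is not sparse and $\gcd S=1$.
\item Let $r\geq 1$ and $g=\gcd\bigl(r,(b^r-1)/(b-1)\bigr)$. Every sufficiently large
multiple of $g^k$ is a sum of boundedly many $k$th powers of integers whose base-$b$
expansion consists of $r$ identical blocks.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:Waring} with \cite[Theorem~1.1]{BHS}. The set in
(b) is rich, since the repeated block is arbitrary apart from its first digit. Its
gcd is $g$ by \cite[Theorem~1]{KSS}.
\end{proof}

\begin{remark}
Beyond automatic sets, size and gcd do not decide the matter. In the table below
$b=2$, and $w$ runs through $\{0,1\}^*$. Every set has gcd $1$ and $\gg X^{1/3}$
elements up to $X$. The middle columns refer to conditions (i) and (ii) of the
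introduction.
\begin{center}
\begin{tabular}{l|c|c|l}
expansions & (i) & (ii) & $k$th powers form an asymptotic basis\\
\hline
$1w1w$ & yes & yes & for every $k$\\
$1w0^{|w|}w$ & yes & yes & for every $k$\\
$1w0^{|w|}1$ & yes & no & for no $k$\\
$10^{|w|}w$ & no & yes & for no $k$\\
$1w0^{|w|}1$ or $10^{|w|}w$ & yes & yes & for every $k$
\end{tabular}
\end{center}
\end{remark}

\section{Proof of Theorem~\ref{thm:decide}}

\begin{proof}
To decide richness, it suffices to decide condition (b) of Lemma~\ref{lem:pump} for
the given grammar and for its reversal. We use a theorem of Engelfriet and
Maneth~\cite{EM}: one can decide whether two deterministic tree-to-string
transductions, defined in monadic second-order logic (MSO), agree on a given
regular set of trees.

Consider derivation trees in which three pieces $\cX,\cY,\cY'$ are marked. The yield
is read by a deterministic walk on the tree, whose state is a node together with a
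place in the rule at that node. One step of the walk is first-order definable, so
the order in which the states are visited is MSO-definable. The words of a piece are
what the walk reads between entering the piece and leaving it. Hence the types of
the three pieces, their segments, and the maps $\pi_{\cX,\cY}$ and $\pi_{\cX,\cY'}$
are defined by MSO formulas that can be computed from the grammar. So the marked
trees in which $(\cX,\cY)$ and $(\cX,\cY')$ are loops with the same map form an
effectively regular set.

On this set, each of the heads $y,y'$ is a concatenation of boundedly many definable
intervals of the yield. Therefore $yy'$ and $y'y$ are computed by deterministic MSO
transductions. Condition (b) holds exactly when these transductions differ, and so
it is decidable.

By Theorem~\ref{thm:Waring}, the set $P(S)$ is an asymptotic basis if and only if $S$
is rich and $\gcd P(S)=1$. If $S$ is rich then it is infinite, and by enumeration we
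find $x_0\in S$ with $q=|P(x_0)|\neq 0$. Represent each word $v$ by the pair
$([v],b^{|v|})$ modulo $q$. These pairs are compatible with concatenation, so
applying the rules until nothing new appears yields the residues of $S$ modulo $q$.
These residues determine $\gcd P(S)$.
\end{proof}

\section{Final remarks}

Theorem~\ref{thm:Waring} does not extend to indexed languages. The integers whose
number of digits is a power of $2$ form a rich set with an indexed language of
expansions. But the ratios of consecutive elements are unbounded, so no polynomial
image of this set is an asymptotic basis.

We have not tried to estimate the number of summands. It can grow exponentially with
the degree. For example, no integer with binary expansion $1w1w$ lies in
$[4^n,2\cdot 4^n)$, so $(2\cdot 4^n)^k-1$ is not a sum of fewer than $2^k$ of the
$k$th powers of such integers. We expect that faster growth never occurs, but our
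method does not show this.

\begin{conjecture}
Let $S$ be a rich multiple context-free set with $\gcd S=1$. There is a constant $C$
such that, for every $k\geq 1$, every sufficiently large integer is a sum of at most
$C^k$ numbers $x^k$ with $x\in S$.
\end{conjecture}

\end{document}
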